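# AdaScale Beyond the Critical Batch Size: A Square-Root Law for the Gain Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaScale SGD multiplies the learning rate by a gain ratio between 1 and the number $S$ of parallel batches. Its speed-up is the average of this gain. Stability suggests that the average must level off as $S$ grows. We prove that on noisy quadratics it does not. When the gain is computed along one trajectory without smoothing, its average is at least $\sqrt S$, up to logarithmic factors. This holds for a constant schedule if the Hessian has one outlier eigenvalue, and for any number of outliers if the schedule is randomly perturbed. The constants do not depend on the number of flat directions. For perturbed schedules the exponent $1/2$ is sharp, and in one dimension the gain computed from exact moments has mean $(1+o(1))\sqrt S$. With this gain, the averaged iterate keeps its single-batch guarantee, and AdaScale solves a family of problems with condition number $\kappa$ in $\tilde O(\sqrt\kappa)$ iterations without momentum. The cause is a chaotic map whose invariant law produces Chebyshev step sizes.

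## 1 Introduction

Data parallelism shortens training only if larger batches permit larger steps. Curvature limits the size of those steps. On a quadratic with largest eigenvalue $\beta$, a constant step above $2/\beta$ diverges, however accurate the gradient is. This is the usual explanation for the *critical batch size*, beyond which more parallelism saves few iterations.

AdaScale SGD (Johnson et al., 2020) chooses its steps without estimating curvature. At scale $S$, it multiplies a single-batch learning rate by a gain $r_t\in[1,S]$ that measures how noisy the gradient is. It then credits itself with $r_t$ single-batch iterations. The convergence bound of Johnson et al. gives a speed-up equal to the average gain $\bar r$, but does not say how large $\bar r$ is.

In this work, we ask whether AdaScale has a critical batch size. There is a natural guess. If the gain is too large, the iterates oscillate, the gradient grows, and the gain falls. This feedback should hold the step near $2/\beta$, so that $\bar r$ stops growing with $S$.

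We show that the guess fails on noisy quadratics. The feedback is chaotic, and it produces rare, very long steps. Their frequency and size combine to give an average gain of about $\sqrt S$. Thus AdaScale recovers, on average, the square-root scaling rule, which was one of the fixed rules it was meant to replace.

In one dimension, the explanation is a classical map of Boole. In higher dimensions, a long step requires the gradient to be small in every sharp direction at once, which might seem to destroy the effect. We show that the steps generated by one sharp direction are exactly neutral for all the others. As a result, the additional directions cost only logarithmic factors.

## 2 Problem formulation

We minimize $F(w)=\frac12w^\top Hw$, where $H\succeq0$, from a fixed point $w_0$ of norm $R$. Iteration $t$ receives $S$ batch gradients
$$g_t^{(i)}=Hw_t+\xi_t^{(i)},\qquad \xi_t^{(i)}\sim\mathcal N(0,\Sigma)\ \text{ independently}.$$
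Write $\sigma^2=\operatorname{tr}\Sigma>0$, and let $\bar g_t$ and $\bar\xi_t$ denote means over the batches. Given a schedule $\mathtt{lr}$, AdaScale starts from $\tau_0=0$ and sets
$$a_t=\mathtt{lr}(\lfloor\tau_t\rfloor),\qquad \eta_t=a_tr_t,\qquad w_{t+1}=w_t-\eta_t\bar g_t,\qquad \tau_{t+1}=\tau_t+r_t .$$
It stops at the first $T$ with $\tau_T\ge N$, where $N$ is the number of single-batch iterations to be replaced. The speed-up is $\bar r=\tau_T/T$.

We treat two versions of the gain:
$$r_t=\frac{\sigma^2+\|\nabla F(w_t)\|^2}{\sigma^2/S+\|\nabla F(w_t)\|^2}\quad\textbf{(exact)},\qquad\quad r_t=\min\Big\{S,\ \frac{\frac1S\sum_i\|g_t^{(i)}\|^2}{\|\bar g_t\|^2}\Big\}\quad\textbf{(sampled)}.$$
The exact gain is equation (3) of Johnson et al. evaluated at the current iterate, without their expectation over trajectories. The sampled gain is the estimator of their Appendix B.3, apart from its numerical floor. It uses the current gradients, as they recommend, and no moving average, which is their default for $S\ge1000$.

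## 3 The square-root law

We first examine the infinite-batch limit, where the mechanism is explicit. We then state results for finite $S$ and discuss their scope. All proofs are in Appendix A.

### 3.1 Intuition from an infinite batch

Take one dimension with curvature $\beta$, let $S=\infty$, and put $x_t=F'(w_t)/\sigma$. Both gains become $r_t=1+x_t^{-2}$. The update is $x_{t+1}=B_{a_t\beta}(x_t)$, where
$$B_h(x)=x-h\Big(x+\frac1x\Big).$$
This is a generalized Boole transformation.

**Proposition 1 (Infinite-batch gains).** *Let $X$ be standard Cauchy, let $r=1+X^{-2}$, and let $h\in(0,1)$.*

*(a) $B_h(X)$ is standard Cauchy.*

*(b) $1/r$ has the arcsine law on $(0,1)$, and $\mathbb E\log|1-hr|=0$.*

*(c) For every $S\geq1$, $\ \mathbb E\big[(1+X^2)/(1/S+X^2)\big]=\sqrt S$.*

Part (a) and the logarithmic identity in (b) are classical (see §4). By (a), the gradient has a Cauchy invariant law of scale $\sigma$, whatever the learning rate and curvature. The arcsine law in (b) is the limiting distribution of the roots of Chebyshev polynomials. Taking $h=a\lambda$ in (b) shows that a small component in any other direction, of curvature $\lambda\in(0,1/a)$, has zero exponential growth rate.

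Part (c) suggests the square-root law but does not prove it. That expectation comes from gradients of size $\sigma/\sqrt S$, which is exactly where the infinite-batch approximation fails.

### 3.2 Theoretical results

Our model of the Hessian has a few large eigenvalues and arbitrarily many small ones. Johnson et al. point to outlier eigenvalues when discussing the range of their bound.

**Assumption 1 (Outlier spectrum).** *$H$ has $k\ge1$ outlier eigenvalues $\beta=\lambda_1\ge\dots\ge\lambda_k>0$. Its remaining eigenvalues, called flat, are at most $\beta/S$.*

Every fixed $H\neq0$ satisfies this for all $S$, since we may declare all its positive eigenvalues to be outliers.

**Assumption 2 (Schedule).** *For some $\bar a\in(0,1/\beta)$, one of the following holds.*

- ***Constant schedule.*** *$\mathtt{lr}\equiv\bar a$ and $k=1$. The outlier eigenvector of $H$ is an eigenvector of $\Sigma$, with eigenvalue at least $\sigma^2/S$.*
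- ***Random schedule.*** *The entries of $\mathtt{lr}$ are i.i.d. and independent of the noise. Their density $\rho$ has bounded variation, vanishes outside $(0,\bar a)$, and has a positive lower bound on $(0,\bar a)$.*

A random schedule may be nearly constant. For example, $\rho$ may put 99% of its mass within 1% of $\bar a$. Since $r_t\ge1$, no entry is read twice, so the $a_t$ are also i.i.d. and independent of the noise.

Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda_1,\dots,\lambda_k$, $\bar a$ and $\rho$. In particular, they do not depend on the dimension, the flat eigenvalues, $\Sigma$, or $w_0$.

**Theorem 1 (Square-root speed-up).** *Given Assumptions 1 and 2, use either gain and let $N\ge S\ge2$. Define $L=2+\log(N+\beta R/\sigma)$. With probability at least $1-1/N$,*
$$T\le L^C\Big(\frac N{\sqrt S}+\frac{\beta R}\sigma\Big).$$
*In particular, if $N\ge(\beta R/\sigma)^2$, then $\bar r\ge\sqrt S/(2L^C)$ on this event.*

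The next result shows that the exponent cannot be improved.

**Theorem 2 (Matching upper bound).** *Fix $H\succ0$, $\Sigma\succ0$, $w_0\ne0$ and the law of a random schedule. Here $C$ may depend on all of these.*

*(a) For either gain, $\mathbb E\,r_t\le C\sqrt S$ for all $t\ge1$ and $S\ge2$. If $N\ge2S$, then $\Pr(\bar r\ge M\sqrt S)\le C/M$ for all $M>0$.*

*(b) In one dimension, as $S$ and $t$ tend to infinity in any manner,*
$$\frac{\mathbb E\,r_t}{\sqrt S}\ \longrightarrow\ \begin{cases}1&\text{for the exact gain},\\ 4/\pi&\text{for the sampled gain}.\end{cases}$$

Thus, on every such problem, $\log\bar r/\log S\to1/2$ in probability when $2S\le N\le S^{O(1)}$.

A large gain is useful only if the credited progress is real. Let $\tilde r_t=\min\{r_t,N-\tau_t\}$, and let $\bar w=\frac1N\sum_{t<T}\tilde r_tw_t$ be the average iterate in scale-invariant time. The standard SGD argument gives a bound that is the same at every scale.

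**Theorem 3 (Scale-independent quality).** *Use the exact gain with a constant or random schedule bounded by $\bar a<1/\beta$, and let $\hat a=\mathbb E\,a_t$. For every $0\preceq H\preceq\beta I$, every $\Sigma$ and every $S\ge1$,*
$$\mathbb E\,F(\bar w)\le\frac{R^2}{2\hat aN}+\frac{\bar a\sigma^2}2 .$$

**Corollary 1 (Acceleration).** *Let $S=\lfloor\kappa/2\rfloor$ with $\kappa\ge4$. Given Assumptions 1 and 2, suppose that the smallest eigenvalue of $H$ is $\alpha=\beta/\kappa$ and that $F(w_0)\le M\bar a\sigma^2$, where $M\ge2$. With the exact gain and $N=\lceil2M/(\hat a\alpha)\rceil$, we have $\mathbb E\,F(\bar w)\le\bar a\sigma^2$. With probability at least $1-1/N$,*
$$T\le M\sqrt\kappa\,\log^C(M\kappa).$$
*For some such $w_0$, SGD with predetermined steps in $[0,2/\beta]$ needs $\Omega(\kappa)$ iterations to reach this expected loss, at every batch size.*

For a constant schedule, this scale satisfies the condition $S\le\gamma^{-1}$ of Johnson et al., since $\gamma=\bar a\alpha(2-\bar a\beta)\le1/\kappa$.

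### 3.3 Practical considerations

These results concern very large scales. The value $\sqrt S$ exceeds the conjectured plateau $2/(\bar a\beta)$ only when $S>4/(\bar a\beta)^2$, and our logarithmic factors may be large when there are many outliers. The experiments of Johnson et al. use $S\le128$, momentum and a moving average, so the theorems do not describe those runs. We report no experiments.

The choice of output also matters. A long step advances the flat directions but throws the outlier directions far from the optimum. The average $\bar w$ puts large weight on the iterate before such a step and little weight on the iterate after it. Theorem 3 makes no claim about the last iterate.

Theorem 3 is proved only for the exact gain, because the sampled gain is correlated with the noise. For both gains, inequality (3) below shows that the long steps do contract every flat direction, down to the noise level of the large batch.

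## 4 Relation to prior work

Saturation beyond a critical batch size has been measured and modeled many times (Ma et al., 2018; McCandlish et al., 2018; Shallue et al., 2019). Zhang et al. (2019) study it on noisy quadratics like ours. Lavie et al. (2026) analyze a related feedback in normalized SGD and find that its effective learning rate saturates at $2/\beta$. Fixed square-root scaling (Krizhevsky, 2014; Hoffer et al., 2017) diverges once $\bar a\sqrt S>2/\beta$. AdaScale sustains a comparable average step past that point.

The sampled gain is a capped gradient diversity (Yin et al., 2018). Horváth et al. (2022) prove convergence rates for modified versions of this step size, in terms of the smallest value of the diversity. The bound of Johnson et al. (2020) is in terms of $\bar r$ itself. We know of no earlier result showing that $\bar r$ is unbounded on a fixed strongly convex problem, or determining its growth.

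The closest dynamical results concern the Polyak step size. Orabona and D'Orazio (2025) show that an underestimated optimal value makes the minimizer unstable. Their one-dimensional example is $B_{1/2}$ up to scaling, and they use it to prove non-convergence. He et al. (2025) show that the worst-case trajectory of the Polyak step is unstable. The map $x-1/x$ goes back to Boole (1857). Proposition 1(a) is a case of results of Letac (1977); see also Ishitani (2013) for the expansion of such maps.

Chebyshev step sizes are due to Young (1953). Pronzato and Zhigljavsky (2011) and Altschuler and Parrilo (2024) accelerate gradient descent by prescribing arcsine-distributed inverse steps. The identity in Proposition 1(b) is a limiting case of the equalization property in the latter work. Oymak (2021) shows that long steps tuned to a two-cluster spectrum can be faster still. Corollary 1 is therefore a statement about AdaScale, which generates its long steps unprompted, and not a new complexity bound for quadratics.

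Random relaxation of an adaptive step appears in Raydan and Svaiter (2002). The picture of a logarithmic random walk near an invariant subspace comes from the study of on-off intermittency (Platt et al., 1993).

## 5 Discussion

AdaScale was designed to interpolate between identity scaling and linear scaling. On noisy quadratics at very large scales, its unsmoothed gain averages to their geometric mean, up to logarithms.

Three questions remain open. We do not know whether a constant schedule suffices when there are several outliers, since we cannot exclude attracting cycles. We have not determined the correct power of the logarithm. Finally, our results do not cover smoothed gains, or spectra with a growing number of eigenvalues between $\beta/S$ and $\beta$.

## Appendix A: Proofs

We state a key lemma in §A.1 and prove it in §§A.2–A.4. The theorems follow in §§A.5–A.7. Proposition 1, which uses none of these, is proved in §A.8.

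In §§A.1–A.6 we rescale $(w,H,\xi,a)$ to $(\beta w/\sigma,H/\beta,\xi/\sigma,\beta a)$, so that $\beta=\sigma=1$. We work in an eigenbasis of $H$. Since $L\ge2$, constants can be absorbed into powers of $L$.

### A.1 Key lemma

Both gains fit the recursion
$$u_{t+1}=u_t-a_tr_tH(u_t+p_t)+\zeta_t,\qquad r_t=\min\Big\{S,\ 1+\frac{v_t}{\|u_t\|^2+q^2}\Big\},\tag{1}$$
with the following choices.

| Gain | $u_t$ | $p_t$ | $\zeta_t$ | $q^2$ | $v_t$ |
|---|---|---|---|---|---|
| exact | $Hw_t$ | $\bar\xi_t$ | $0$ | $1/S$ | $1-1/S$ |
| sampled | $\bar g_t$ | $0$ | $\bar\xi_{t+1}-\bar\xi_t$ | $0$ | $\frac1S\sum_i\lVert\xi_t^{(i)}-\bar\xi_t\rVert^2$ |

Since the noise is Gaussian, $v_t$ is independent of $\bar\xi_t$.

We divide time into *rounds* of $n=\lceil CL^2\rceil$ iterations, with $C$ large enough for §§A.2 and A.4. Let $G_t$ be the event
$$\sum_j\max_{s<t}\bar\xi_{s,j}^2\le b_0^2\quad\text{and}\quad\max_{s<t}|v_s-1|\le b_0,\qquad\text{where } b_0=C'L/\sqrt S .$$
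For a large enough constant $C'\geq1$,
$$\Pr(G_{N+n})\ge1-\tfrac1{2N}.\tag{2}$$
To see this, let $\|\cdot\|_L$ denote the $L$-th moment norm. Gaussian and chi-square moment bounds give $\|\bar\xi_{s,j}^2\|_L\le CL\Sigma_{jj}/S$ and $\|v_s-1\|_L\le CL/\sqrt S$. Taking a maximum over $s$ costs a factor $(N+n)^{1/L}\le C$. Sum over $j$ and apply Markov's inequality. Each of the two conditions then fails with probability at most $e^{-L}\le1/(4N)$.

Put $\Theta_t=\sum_{s<t}\eta_s$. For a flat coordinate $j$ we have $\eta_t\lambda_j\in[0,1]$, so $(Hw_{t+1})_j$ is a convex combination of $(Hw_t)_j$ and $-\bar\xi_{t,j}$. Hence
$$|(Hw_t)_j|\le\lambda_je^{-\lambda_j\Theta_t}|w_{0,j}|+\max_{s<t}|\bar\xi_{s,j}|.\tag{3}$$
Here $\lambda_je^{-\lambda_j\Theta_t}\le1/\max\{S,\Theta_t\}$.

**Lemma 1 (Long steps).** *Condition on the history before an iteration $t\le N$. Let $0<U\le\max\{S,\Theta_t\}$ and $b=\min\{1,R/U+4b_0\}$. With probability at least $bL^{-C}$, either $G_{t+n}$ fails or some $s\in[t,t+n)$ has $\eta_s\ge b^{-2}L^{-C}$.*

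We begin the proof with reductions common to both schedules. Fix a large constant $C_0$, chosen after the auxiliary constants below. If $b\ge L^{-C_0}$, the lemma holds because $\eta_t\ge\bar a/2$ with probability at least $c$. So assume $b<L^{-C_0}$.

Let $z_s$ be the flat part of $u_s$. On $G_{t+n}$, for $t\le s\le t+n-2$,
$$\|z_s\|,\ \|p_s\|,\ \|\zeta_s\|,\ |v_s-1|,\ q,\ S^{-1/2}\ \le\ b,\qquad\|u_s\|\le e^{CL}.\tag{4}$$
The first group of bounds follows from (3) and the definition of $G$. For the last, (1) gives $(r_s-1)\|u_s\|\le\sqrt{Sv_s}$. Thus $\|u_{s+1}\|\le\|u_s\|+CS$ from the start of the run. The bounds (4) remain valid if $b_0$ is doubled in the definition of $G$.

It suffices to show that, with probability at least $bL^{-C}$, either $G_{t+n}$ fails or
$$\|u_s\|\le bL^C\quad\text{for some }s\in[t,t+n-2].\tag{5}$$
Indeed, at the first such $s$, (1) and (4) give $r_s\ge b^{-2}L^{-C}$. Independently, $a_s\ge\bar a/2$ with probability at least $c$.

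### A.2 Proof of Lemma 1 for a constant schedule

Write $u=(x,z)$, where $x$ is the outlier coordinate, and write $a=\bar a$. We vary one Gaussian variable and follow the resulting curve of states.

**The curve.** For the exact gain, let $\omega$ be the standardized value of $\bar\xi_{t,1}$, and start the curve at time $t+1$. For the sampled gain, let $\omega$ be the standardized mean of $\bar\xi_{t,1},\dots,\bar\xi_{t+n-1,1}$, and start at time $t$. Condition on all the remaining noise, including in the second case the deviations from this mean.

By Assumption 2, $\omega$ is still standard normal. At the starting time, $x$ is affine in $\omega$, with slope of magnitude at least $a/(S\sqrt n)$. The starting $z$ and the subsequent $p_s,\zeta_s,v_s$ used in the round do not depend on $\omega$.

If $G_{t+n}$ fails for every $\omega\in[-1,1]$, we are done. Otherwise it holds with $2b_0$ for every such $\omega$, so (4) applies throughout $[-1,1]$.

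Split $[-1,1]$ into equal intervals $I$, on each of which the starting $x$ covers a length between $e^{-CL}$ and $1$. Set $\theta=\arctan x$, and let dots denote derivatives in $\omega$. Initially $\theta(I)$ has length at least $e^{-CL}$, and $\dot\theta$ varies on $I$ by a factor of at most 3.

**Expansion.** Let $\delta=L^{-C_1}$ with $C_1\ge1$ large, and take $C_0\ge2C_1$. Call $\{|x|\le b/\delta\}$ the *target*. Outside the target, the cap in (1) is inactive. Denote the next state by $(x_+,z_+)$. Differentiating (1) and using (4) gives
$$x_+=B_a(x)+O(\delta)\big(|x|+|x|^{-1}\big),\qquad\partial_xx_+=(1+O(\delta))B_a'(x),\qquad\|\partial_zx_+\|\le C\delta x^{-2},$$
$$\|\partial_xz_+\|\le Cb^3|x|^{-3},\qquad\|\partial_zz_+\|\le1+C\delta .$$
The second line uses that the flat eigenvalues are at most $1/S\le b^2$. We also have the identities
$$B_a'(x)=1-a+ax^{-2},\qquad1+B_a(x)^2=(1+x^2)\big((1-a)^2+a^2x^{-2}\big).$$
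In particular, $1+x_+^2=(1+O(\delta))(1+B_a(x)^2)$. If $\|\dot z\|\le|\dot\theta|$, these estimates give $\|\dot z_+\|\le(1+C\delta)|\dot\theta|$ and
$$\dot\theta_+=(1+O(\delta))\,\Lambda(\theta)\,\dot\theta,\qquad\Lambda(\theta)=\frac{(1-a)\sin^2\theta+a\cos^2\theta}{(1-a)^2\sin^2\theta+a^2\cos^2\theta}\ge\frac1{\max\{a,1-a\}}>1.\tag{6}$$
The condition $\|\dot z\|\le|\dot\theta|$ holds initially. For large $C_1$ it therefore persists while the image of $I$ avoids the target. During that time, the length of $\theta(I)$ grows by a factor of at least $1+c$ per step. This length cannot exceed $\pi$, so the image first meets the target after some $m\le CL$ steps.

**Distortion.** The function $\log\Lambda$ is Lipschitz, the successive lengths of $\theta(I)$ have a bounded sum, and $m\delta\le C$. By (6), after $m$ steps $\dot\theta$ still varies on $I$ by a bounded factor.

At that time the image either lies within $\{|x|\le2b/\delta\}$ or contains a piece of this set of $\theta$-length at least $cb$. In both cases, a fraction at least $cb$ of $I$ satisfies (5). Summing over $I$, and using the lower bound on the normal density in $[-1,1]$, completes the proof. ∎

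### A.3 The infinite-batch chain

For a random schedule, fix an outlier value $\lambda_*$ and consider the chain
$$X_{t+1}=B_{a_t\lambda_*}(X_t)\quad\text{on }\mathbb R\setminus\{0\}.$$
For each outlier value $\lambda$, define
$$Y_t^\lambda=\sum_{s<t}\log\Big|\frac{B_{a_s\lambda}(X_s)}{X_{s+1}}\Big| .$$
This is the logarithmic growth, relative to $X$, of an infinitesimal component of curvature $\lambda$. Note that $Y^{\lambda_*}\equiv0$.

**Lemma 2 (Alignment).** *For each compact $K_0\subset\mathbb R\setminus\{0\}$, there are a compact $K\subset\mathbb R\setminus\{0\}$ and a constant $C$ with the following property. For each $\ell\ge C$ there is $m\le\ell^2$ such that, from any $X_0\in K_0$, with probability at least $\ell^{-C}$,*

*(i) $\ \ell^{-C}\le|X_t|\le\ell^C$, $\quad Y_t^\lambda\le C$, $\quad Y_t^\lambda-Y_s^\lambda\le\ell/2$;*

*(ii) $\ X_m\in K$, $\quad Y_m^\lambda\le-\ell$, $\quad Y_m^\lambda-Y_s^\lambda\le C$.*

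*These bounds hold simultaneously for all outlier values $\lambda\ne\lambda_*$ and all $0\le s\le t\le m$.*

We use two standard results.

- **Geometric ergodicity** (Meyn and Tweedie, 2009, Theorem 16.0.1). Suppose $V\ge1$ and $\mathbb E_xV(X_1)\le\nu V(x)+C$ with $\nu<1$. Suppose also that, for each sublevel set of $V$ and each large $t$, the $t$-step laws from that set dominate a common positive multiple of one fixed probability measure. Then there is a unique invariant law $\mu$, and $|\mathbb E_x\varphi(X_t)-\mu(\varphi)|\le Ce^{-ct}V(x)$ whenever $|\varphi|\le V$.
- **Invariance principle** (Billingsley, 1999, Theorem 18.3, with the Cramér–Wold device). The diffusively rescaled partial sums of stationary, ergodic, square-integrable martingale differences converge weakly to Brownian motion. Its covariance is that of one difference.

*Proof.* **Ergodicity.** Since $|x+1/x|\ge2$, each variable $B_{a\lambda}(x)$ has density at most $C$, uniformly in $x$. Also $|B_h(x)|\le(1-h)|x|+h/|x|$. These two facts give the drift condition for $V(x)=|x|^{1/4}+|x|^{-1/4}$.

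From $x>0$, the transition density has a positive lower bound on $(x-2\bar a\lambda_*,x)$, locally uniformly in $x$. The symmetric statement holds for $x<0$. So the chain can approach zero in steps as small as desired, and can cross it. Chaining such moves gives the minorization, with the uniform law on $[\bar a\lambda_*/4,\bar a\lambda_*/2]$. The chain is therefore geometrically ergodic. Its invariant law $\mu$ is standard Cauchy, by Proposition 1(a).

If $\lambda_*$ is the only outlier value, take $m=0$. Otherwise, let $Y_t$ be the vector indexed by the distinct values $\lambda\ne\lambda_*$.

**A Brownian limit without drift.** The increments $\phi_t=Y_{t+1}-Y_t$ satisfy $\mathbb E_x\|\phi_0\|^2\le CV(x)$, by the same density and size bounds. Under $\mu$ they have mean zero, because $B_{a\lambda}(X_0)$ and $X_1$ are both standard Cauchy. Hence $\psi(x)=\sum_{t\ge0}\mathbb E_x\phi_t$ converges and $\|\psi\|\le CV$. Since $V\in L^2(\mu)$, the vectors
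$$D_t=\phi_t+\psi(X_{t+1})-\psi(X_t)$$
are stationary, ergodic, square-integrable martingale differences under $\mu$.

Their covariance is nonsingular. To see this, fix $\lambda\ne\lambda_*$ and choose $a\in(0,\bar a)$ and $x\ne0$ with $B_{a\lambda}(x)=0$. For every $\lambda'\ne\lambda$ we have $B_{a\lambda'}(x)=x(1-\lambda'/\lambda)\ne0$. As $(X_0,a_0)$ approaches $(x,a)$, coordinate $\lambda$ of $D_0$ tends to $-\infty$ while the others stay bounded. No linear combination involving that coordinate can vanish almost surely.

Under $\mu$ we have $\max_{t\le M}\|\psi(X_t)\|=o(\sqrt M)$ in probability. Thus $Y$, diffusively rescaled, converges to a nondegenerate Brownian motion without drift. The same holds uniformly over starting points in any compact subset of $\mathbb R\setminus\{0\}$. Indeed, after a large fixed time the law of the chain is uniformly close to $\mu$ in total variation, and the earlier increments vanish under rescaling.

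**Blocks.** Call a block of $4^j$ steps, starting at time $s$, *good* if it ends in $K$ and
$$\big\|Y_{s+t}-Y_s+10\cdot2^{-j}t\,\mathbf 1\big\|_\infty<2^j\qquad(0\le t\le4^j).$$
The Brownian limit stays in the corresponding tube with some probability $4P>0$. Choose a compact $K\supset K_0$ with $\mu(K)\ge1-P$. Then there is $j_0$ such that, for $j\ge j_0$, a block starting anywhere in $K$ is good with probability at least $P$.

Choose $J$ with $\ell/18\le2^J\le\ell/8$. Run consecutive blocks with indices
$$j_0,\ j_0+1,\ \dots,\ J,\ J,\ \dots,\ j_0+1,\ j_0 .$$
Their total length is $m\le\ell^2$. All are good with probability at least $P^{2J+2}\ge\ell^{-C''}$, for some constant $C''$.

A good block lowers every coordinate of $Y$ by at least $9\cdot2^j$. Within the block, no coordinate rises by more than $2\cdot2^j$. Such a rise is outweighed by the fall over either adjacent block. This gives $Y_t^\lambda\le2^{j_0+1}$ and $Y_m^\lambda-Y_s^\lambda\le2^{j_0+1}$. Any time interval contains at most two partial blocks, so $Y_t^\lambda-Y_s^\lambda\le4\cdot2^J\le\ell/2$. The two longest blocks give $Y_m^\lambda\le-18\cdot2^J\le-\ell$.

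Finally, $\mathbb E\,V(X_t)$ is bounded uniformly in $t$. The bound on $|X_t|$ in (i) therefore fails at some $t\le m$ with probability $O(\ell^{2-C/4})$. For large $C$, this is less than $\ell^{-C''}/2$. ∎

### A.4 Proof of Lemma 1 for a random schedule

Condition on all the noise and assume that $G_{t+n}$ holds. Only the $a_s$ remain random. Let $\tilde u$ be the outlier part of $u$.

When $\|\tilde u\|$ is bounded below by a positive constant, $r$ is bounded above. The step $\eta=ar$ then has density at least $c$ on $(0,\bar ar)$. In this situation we use two kinds of step.

- A *short step* has $\eta\in[\bar a/4,\bar a/2]$ and occurs with probability at least $c$. It multiplies each outlier coordinate by a factor in $[\frac12,1-\bar a\lambda_k/4]$, up to an additive $O(b)$.
- A *$\lambda$-step with tolerance $\chi\le1$* has $|1-\eta\lambda|\le\chi$. Choose a constant $\delta_0$ so small that $\|\tilde u\|\le\delta_0$ implies $\bar ar\ge2/\lambda_k$. From such a state, this step has probability at least $c\chi$.

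We reach (5) in four stages.

**Stage 1: reach a fixed shell.** Let $\delta\ll\delta_0$ be a small constant. If $\|\tilde u\|<2b$, then (5) already holds. If $2b\le\|\tilde u\|<\delta/3$, then $r\ge c/\|\tilde u\|^2$. In that case, one draw $a\ge\bar a/2$ gives $\|\tilde u_+\|\ge c/\|\tilde u\|-1\ge1$.

If $\|\tilde u\|$ exceeds a large constant $R_0$, then $\eta\le(1+\bar a)/2$ and
$$1\le\tfrac{1-\bar a}2\|\tilde u\|-2b\le\|\tilde u_+\|\le(1-a\lambda_k)\|\tilde u\|+2b .$$
So the norm contracts geometrically in expectation until it enters $[1,R_0]$. By (4), this takes at most $CL$ steps with probability at least $1/2$.

From $[\delta,R_0]$, short steps multiply the norm by factors in $[\frac13,1-c]$. Altogether, with probability at least $c$, we reach $\delta/3\le\|\tilde u\|\le\delta$ within $CL$ steps.

**Stage 2: approach an eigenvector.** Let $\lambda_*$ be an outlier value whose eigenspace carries at least a fraction $1/k$ of $\|\tilde u\|^2$. For each other outlier value $\lambda$, take a $\lambda$-step with a small tolerance $\chi\geq b$, specified below.

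Up to an additive $O(b)$, each such step multiplies every outlier coordinate by a factor of magnitude at most $2/\lambda_k$. The factor for the $\lambda_*$-component is bounded away from zero. For small $\delta$, the norm therefore stays in $[c,\delta_0]$, and the stage succeeds with probability at least $c\chi^k$.

Choose the basis of the $\lambda_*$-eigenspace so that the resulting component lies along one coordinate $x$. Let $y$ collect the other outlier coordinates. Then $x$ lies in a fixed compact set $K_0\subset\mathbb R\setminus\{0\}$, and $\|y\|\le C\chi$. The coordinates of $y$ with eigenvalue $\lambda_*$ are zero. Neither $K_0$ nor this $C$ depends on $\chi$.

**Stage 3: align to the noise level.** Restart the clock, and apply Lemma 2 with $X_0=x_0$ and $\ell=\log(1/b)\le L$. Choose $A=L^{C_1}$ to exceed $m$, the quantity $\ell^C$ of that lemma, and a large constant. Set $\chi=A^{-7}$, and take $C_0$ so large that $\sqrt b\le A^{-11}$.

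Suppose that $A^{-1}\le|x|\le A$ and $\|y\|\le A^3\chi$. Then $r\le3A^2<S$, and (1) gives
$$x_+=B_{a'\lambda_*}(x),\qquad a'=\big(1+O(A^4\chi)\big)a+O(A^4\chi).$$
The two error coefficients do not depend on $a$. Since $\rho$ has bounded variation and bounded support, the law of $a'$ is within total variation distance $CA^4\chi$ of $\rho$.

Comparing with $x_+=(1-\eta\lambda_*)x+O(A^2b)$ shows that $\eta=a'(1+x^{-2})+O(A^3b)$. Therefore
$$y_{+,i}=\frac{B_{a'\lambda_i}(x)}x\,y_i+O(A^3b).\tag{7}$$

Couple $a'$ maximally with the draw of the chain $X$, as long as the two paths agree and (i) has held so far. Afterwards, run the two processes independently. While the paths agree, the multipliers in (7) from time $s$ to time $t$ have a product of magnitude $e^{Y_t^{\lambda_i}-Y_s^{\lambda_i}}|X_t/X_s|$. Hence
$$|y_{t,i}|\le A^2e^{Y_t^{\lambda_i}}|y_{0,i}|+CA^5b\sum_{s=1}^te^{Y_t^{\lambda_i}-Y_s^{\lambda_i}}.\tag{8}$$
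Under (i), this gives $\|y_t\|\le CA^2\chi+CA^6\sqrt b\le A^3\chi$. The supposition above therefore holds inductively.

The coupling breaks while (i) holds with probability at most $CmA^4\chi\le1/(2A)$. The event of Lemma 2 has probability at least $1/A$. So with probability at least $1/(2A)$, the paths agree up to time $m$ and satisfy (i) and (ii).

On this event, $x_m\in K$. Substituting (ii) in (8) gives $\|y_m\|\le CA^6b$. For coordinates with eigenvalue $\lambda_*$, we use instead that $y_{0,i}=0$ and $Y^{\lambda_*}=0$.

**Stage 4: remove the last coordinate.** A bounded number of short steps brings $\|\tilde u\|$ into $[c,\delta_0]$. Now take a $\lambda_*$-step with tolerance $b$. This stage succeeds with probability at least $cb$, and leaves $\|u\|\le CA^6b$.

The four stages take at most $CL+L^2\le n-2$ steps. They all succeed with probability at least $c\chi^kA^{-1}b\ge bL^{-C}$. This proves (5). ∎

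### A.5 Proof of Theorem 1

A round starting at $t<T$ has *level* $U=2^jS$ if $U\le\max\{S,\Theta_t\}<2U$. Since $\Theta_t\le\tau_t<N$, there are at most $2L$ levels, and each has $U\le N$. Fix a level, with its value of $b$ from Lemma 1. Note that $Ub^2\ge1$.

Call a round *successful* if the event of Lemma 1 occurs. Each round at this level is successful with conditional probability at least $P=bL^{-C}$. On $G_{N+n}$, each success adds at least $b^{-2}L^{-C}$ to $\Theta$. The level then contains at most $m=1+2Ub^2L^C$ successes.

By comparison with a binomial variable and the Chernoff bound, the probability of $\lceil16(m+L)/P\rceil$ rounds at this level with at most $m$ successes is at most $e^{-2L}$. On $G_{N+n}$ and outside that event, the level lasts at most
$$n\lceil16(m+L)/P\rceil\le L^CUb\le L^C(R+4Nb_0)$$
iterations. Sum over the levels. By (2), the total failure probability is at most $\frac1{2N}+2Le^{-2L}\le\frac1N$.

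For the final claim, use $\bar r\ge N/T$ and $R\le\sqrt N\le N/\sqrt S$. ∎

### A.6 Proof of Theorem 2

**Part (a).** Let $\epsilon=S^{-1/2}$ and $Q_t=r_t\|\bar g_t\|$. We claim that
$$\Pr(Q_t<\tfrac14\mid w_t)\le C\epsilon,\tag{9}$$
and that this probability is $O(\epsilon^2)$ when $w_t$ is bounded away from zero.

For the sampled gain, $Q_t\ge\min\{S\|\bar g_t\|,2\sqrt{v_t}\}$. Chebyshev's inequality gives $\Pr(v_t<1/64)\le C\epsilon^2$. The Gaussian vector $\bar g_t$ has norm at most $\epsilon^2$ with probability at most $C\epsilon$. That probability is exponentially small in $S$ if $w_t$ is bounded away from zero.

For the exact gain, put $m=\max\{\|Hw_t\|,\epsilon\}$. Then $r_t\ge\max\{1,1/(2m^2)\}$, so $Q_t<1/4$ implies $\|\bar g_t\|\le\frac12\min\{m,m^2\}$. In dimension $d$, the Gaussian probability of this ball is at most $C(m^2/\epsilon)^de^{-cm^2/\epsilon^2}$. Both claims follow.

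Given $w_t$ and the noise, $u_{t+1}$ moves along a line as $a_t$ varies, at speed at least $\lambda_{\min}(H)Q_t$. So on $\{Q_t\ge1/4\}$, the event $\|u_{t+1}\|\le s$ has conditional probability at most $Cs$. By (1), $r_{t+1}>1+y$ requires $\|u_{t+1}\|<\sqrt{v_{t+1}/y}$. Together with (9), this gives
$$\Pr(r_{t+1}>1+y\mid w_t)\le C/\sqrt y\qquad(0<y\le S).\tag{10}$$
Integrating yields $\mathbb E[r_{t+1}\mid w_t]\le C\sqrt S$.

If $\bar r\ge M\sqrt S$, then $T\le T':=2N/(M\sqrt S)$. In that case $\sum_{1\le t<T'}r_t\ge N-S\ge N/2$. Markov's inequality bounds the probability of this event by $C/M$.

**Part (b).** Now $H=1$. We first show that $w_t$ converges in law to a standard Cauchy variable.

The line argument above gives $\Pr(|w_t|\le s)\le C(s+\epsilon)$ for $t\ge1$. From (1),
$$|w_{t+1}|\le(1-a_t)|w_t|+\sqrt{r_t}\,\big(\sqrt{v_t}+2\sqrt S\,|\bar\xi_t|\big).$$
We have $\mathbb E\,r_t^{1/4}\le C$, by (10) for $t\ge1$ and because $w_0\ne0$ for $t=0$. Taking fourth roots and applying Cauchy–Schwarz gives $\sup_{S,t}\mathbb E|w_t|^{1/4}<\infty$.

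Consequently, for each fixed $m$, the laws of $w_{t-m}$ are tight as $S,t\to\infty$. Every limit law is carried by $\mathbb R\setminus\{0\}$ and gives the function $V$ of §A.3 an integral bounded independently of $m$. If $w_t\to x\ne0$ as $S\to\infty$, the next iterate converges in law to $B_a(x)$. Hence every limit law of $w_t$ is obtained from one of these laws by $m$ steps of the chain of §A.3. Letting $m\to\infty$ and using geometric ergodicity shows that it is standard Cauchy.

Next consider $\Psi_S(w)=\epsilon\,\mathbb E[r_{t+1}-1\mid w_t=w]$, which is uniformly bounded by part (a). Let $w\to x\ne0$ as $S\to\infty$, where $\rho$ is continuous at $x^2/(1+x^2)$. This excludes only countably many $x$. The event $Q_t<1/4$ contributes $O(\epsilon)$ to $\Psi_S(w)$. Off that event, the density of $u_{t+1}$ given the noise is bounded, and its value at $\epsilon y$ converges in probability to
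$$\Phi(x)=\rho\Big(\frac{x^2}{1+x^2}\Big)\frac{|x|}{1+x^2}.$$

At $u_{t+1}=\epsilon y$, the quantity $\epsilon^2(r_{t+1}-1)$ is at most $\min\{1,v_{t+1}/y^2\}$. It converges to $1/(1+y^2)$ for the exact gain and to $\min\{1,y^{-2}\}$ for the sampled gain. These limits have integrals $\pi$ and $4$. Since $v_{t+1}\to1$ in mean square, dominated convergence gives $\Psi_S(w)\to\pi\Phi(x)$ or $4\Phi(x)$, respectively.

For standard Cauchy $X$, the substitution $a=x^2/(1+x^2)$ gives $\mathbb E\,\Phi(X)=\frac1\pi\int\rho=\frac1\pi$. The extended continuous mapping theorem and the boundedness of $\Psi_S$ complete the proof. ∎

### A.7 Proofs of Theorem 3 and Corollary 1

We return to the original units. Replace $r_t$ by $\tilde r_t$, with $\tilde r_t=0$ for $t\ge T$. This leaves $w_0,\dots,w_{T-1}$ unchanged. The exact gain is determined by the past, and
$$\tilde r_t\,\mathbb E\big[\|\bar g_t\|^2\mid w_t\big]\le\sigma^2+\|Hw_t\|^2\le\sigma^2+2\beta F(w_t).$$
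Also $\langle w_t,Hw_t\rangle=2F(w_t)$, $\ \mathbb E\,a_t^2\le\hat a\bar a$, and $\bar a\beta<1$. Expanding the square gives
$$\mathbb E\big[\|w_{t+1}\|^2\mid\text{past}\big]\le\|w_t\|^2-2\hat a\tilde r_tF(w_t)+\hat a\bar a\sigma^2\tilde r_t .$$
Sum over $t<N$, take expectations, and use $\sum_t\tilde r_t=N$ and the convexity of $F$. This proves Theorem 3.

For the corollary, $R^2\le2F(w_0)/\alpha\le2M\bar a\sigma^2/\alpha$. Theorem 3 then gives $\mathbb E\,F(\bar w)\le\bar a\sigma^2$. Moreover,
$$\max\{S,(\beta R/\sigma)^2\}\le2M\kappa\le N\le CM\kappa,$$
so Theorem 1 gives the bound on $T$.

For the comparison, take $w_0$ along an eigenvector with eigenvalue $\alpha$, with $F(w_0)=M\bar a\sigma^2$. For predetermined steps in $[0,2/\beta]$, Jensen's inequality gives
$$\mathbb E\,F(w_T)\ge F(\mathbb E\,w_T)\ge(1-2/\kappa)^{2T}M\bar a\sigma^2 .$$
The same bound holds for any fixed convex combination of $w_0,\dots,w_T$. Reaching $\bar a\sigma^2$ therefore requires $T=\Omega(\kappa)$. ∎

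### A.8 Proof of Proposition 1

The map $B_h$ sends the upper half-plane into itself and fixes $i$. For $s>0$, the function $z\mapsto e^{isB_h(z)}$ is therefore bounded and analytic there. The standard Cauchy density is the Poisson kernel at $i$, so $\mathbb E\,e^{isB_h(X)}=e^{isB_h(i)}=e^{-s}$. This proves (a).

Write $X=\tan\theta$ with $\theta$ uniform on $(-\pi/2,\pi/2)$. Then $1/r=\sin^2\theta$, which has the arcsine law. Since $1-hr=B_h(X)/X$ and $\log|X|$ is integrable, part (a) gives $\mathbb E\log|1-hr|=0$. This proves (b).

The expectation in (c) equals $\frac1\pi\int_{\mathbb R}\frac{dx}{1/S+x^2}=\sqrt S$. ∎
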